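# Inherent Context/Substructure Non-enumerability in Almost Linear Tree Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We exhibit tree languages for which every almost linear second-order ACG has exponentially many substructures, or exponentially many contexts, contained in a single tree. Each of the two sides can be bounded, strictly polynomial, or inherently exponential, independently of the other. There is also a language that can be made bounded on either side, but not polynomial on both at once.

## 1 Introduction

A distributional learner cuts its positive examples into *substructures* and *contexts*, and asks a membership oracle which of the pieces fit together. When the grammars are linear, an example has polynomially many pieces of each type, and the learner can list them all. When the grammars copy, a tree with $m$ nodes may contain $2^{\Omega(m)}$ pieces.

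Work on nonlinear formalisms has met this difficulty with restrictions. Clark and Yoshinaka [2] limit the copying in the contexts that a learner of parallel multiple context-free grammars may use. Yoshinaka [12] treats subclasses of the IO context-free tree grammars. Clark, Kanazawa, Kobele and Yoshinaka [1] isolate two classes of nonlinear tree grammars for which extraction takes polynomial time. Kanazawa and Yoshinaka [7] work with tree-generating *almost linear second-order abstract categorial grammars* (ACGs). They give a primal learner for grammars with bounded nonlinearity in their contexts, and a dual learner for grammars with bounded nonlinearity in their substructures.

These are conditions on grammars, whereas a learner sees only a language and may describe it by any grammar it likes. So it is natural to ask whether the explosion can always be avoided by choosing a better grammar. There is some reason to hope so. An ACG can use types of any order to postpone or anticipate the construction of a subtree. Indeed, if its derivations do not branch, it can be turned upside down so that contexts and substructures change places (Lemma 2).

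We show that the answer is no, on either side. Throughout, "grammar" means a tree-generating almost linear second-order ACG, with no restriction on its types. We count the substructures or contexts of a grammar that are *contained* in a tree in the sense of [7, Sect. 3]. That is, the rest of the tree may be any almost linear term, and need not come from the grammar.

Our main result gives a language with a context-1-bounded grammar for which *every* grammar has $2^{\Omega(m)}$ substructures contained in some tree with at most $m$ nodes. A second language has the same property with the sides exchanged (Theorem 1). The bound is optimal up to the constant in the exponent. Variants of the two languages admit a polynomial count, but not bounded nonlinearity, on the side in question, and all nine combinations of the three behaviours occur (Theorem 2). It follows that each of the two learners of [7] identifies a language that the other cannot even express, whatever its parameters. It is also undecidable whether a grammar has an equivalent one that is bounded, or polynomial, on a given side. Finally, a language may belong to both of the one-side-bounded classes and still have no grammar that is polynomial on both sides (Theorem 3).

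The closest earlier results on generative power come from the theory of tree transducers. The two kinds of boundedness resemble the two finite-copying conditions of Engelfriet and Maneth [3]. Engelfriet, Schmidt and van Leeuwen [4] proved that the OI macro languages and the yields of ranges of top-down tree transducers are incomparable, and our witnesses rest on the same contrast between passing data down a derivation and passing it up. Our lower bounds, however, must hold against grammars that pass data in both directions and copy without bound. The proofs adapt three classical ideas: the interchange of subderivations [9], counting by short descriptions [8], and the pebbling argument of Paterson and Hewitt [10].

## 2 Almost Linear Terms and Their Occurrences in Trees

### 2.1 Containers and Blocks

We use the notation of [7]. For a tree signature $\Delta$, the set $\mathrm{AL}^\alpha(\Delta)$ consists of the closed almost linear terms of type $\alpha$. Such terms delete no variable and copy only variables of type $o$. We identify a term with its $\eta$-long $\beta$-normal form. Almost linear terms are closed under application, and under replacement of a constant by a closed almost linear term of the same type. Trees are written in first-order notation, their nodes are addressed by strings of child numbers, and $|T|$ is the number of nodes of $T$.

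By [7, Sect. 2.2], every $M\in\mathrm{AL}^\alpha(\Delta)$ can be written as $M^\circ B_1\dots B_l$. The *container* $M^\circ$ is an almost linear term without constants, and there are finitely many containers for each $\alpha$. The $B_i$ are the *stored tree contexts* of $M$, which we call *blocks* for short. A block is a maximal connected part of $M$ made of constants, with variables standing for the subterms that hang from it. Each variable of a block occurs in it at least once. The term $M$ is *$k$-bounded* if no variable occurs more than $k$ times in any one block. It is *contained* in a tree $T$ if $NM=T$ for some $N\in\mathrm{AL}^{\alpha\to o}(\Delta)$.

**Lemma 1.** *Let $NM=T$, and let $B_1,\dots,B_l$ list the blocks of $N$ and of $M$. Then $T=W[\xi_1:=B_1,\dots,\xi_l:=B_l]$, where $W$ is a tree over function symbols $\xi_1,\dots,\xi_l$ that depends only on $N^\circ$ and $M^\circ$. Each $\xi_i$ occurs in $W$, and all subtrees of $W$ with root $\xi_i$ are equal.*

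*Proof.* Let $W=N^\circ\xi_1\dots\xi_j(M^\circ\xi_{j+1}\dots\xi_l)$, where $N$ has $j$ blocks. The term $\lambda\xi_1\dots\xi_l.W$ is almost linear. By [7, Lemma 1], all occurrences of a bound variable in its normal form have the same arguments. ∎

Thus the nodes of $T$ are partitioned into connected sets, the *occurrences* of the blocks, and each node *comes from* $N$ or from $M$. All copies in $T$ of a given node of a block are roots of the same subtree, which we call the *value* of that node. The value of a block is the value of its root. Note that $N$ is also contained in $T$, since $T=(\lambda X.XM)N$.

### 2.2 The Two Sides of an Almost Linear ACG

A grammar $\mathscr G$ gives each abstract atomic type $p$ an object type $\mathcal H(p)$, and each abstract constant an almost linear realization, which we call a *rule*. As in [7], $\mathcal S(\mathscr G,p)$ and $\mathcal C(\mathscr G,p)$ are the sets of substructures and contexts at $p$, and $\mathcal O(\mathscr G)$ is the generated language. A node of type $p$ in a derivation of $T$ determines a *cut* $(Q,S)$, where $Q\in\mathcal C(\mathscr G,p)$, $S\in\mathcal S(\mathscr G,p)$ and $QS=T$.

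We associate three positive integers with $\mathscr G$:

- $\kappa$ bounds the number of blocks of any substructure or context, and the arities of these blocks;
- $r$ bounds the number of children of a derivation node;
- $\sigma$ bounds the total number of nodes in the blocks of a rule.

**Definition 1.** Let $\mathrm{sub}_{\mathscr G}(m)$ be the largest number of substructures of $\mathscr G$ contained in one tree with at most $m$ nodes. The *substructure side* of $\mathscr G$ is

- *bounded* if, for some $k$, all substructures of $\mathscr G$ are $k$-bounded;
- *polynomial* if $\mathrm{sub}_{\mathscr G}(m)=m^{O(1)}$;
- *exponential* if $\mathrm{sub}_{\mathscr G}(m)\ge2^{\varepsilon m}$ for some $\varepsilon>0$ and all large $m$.

The function $\mathrm{con}_{\mathscr G}$ and the three properties of the *context side* are defined likewise.

A block occurring in $T$ is determined by a node of $T$ and the addresses of its variables. Hence both functions are always $2^{O(m)}$, and a bounded side is polynomial.

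Call a grammar *non-branching* if each abstract constant takes at most one argument.

**Lemma 2.** *Every non-branching grammar $\mathscr G$ has an equivalent non-branching grammar $\mathscr G'$ such that each side of $\mathscr G'$ is bounded (respectively, polynomial) if and only if the opposite side of $\mathscr G$ is.*

*Proof.* The grammar $\mathscr G'$ has an abstract type $\bar p$ of object type $\mathcal H(p)\to o$ for each $p$, and a new distinguished type $s_*$. It has the following rules:

- $\lambda x.x$, of abstract type $\bar s$, for each distinguished type $s$ of $\mathscr G$;
- $\lambda XY.X(RY)$, of abstract type $\bar q\to\bar p$, for each rule $R$ of abstract type $p\to q$;
- $\lambda X.XR$, of abstract type $\bar p\to s_*$, for each rule $R$ of abstract type $p$.

By induction, $\mathcal S(\mathscr G',\bar p)=\mathcal C(\mathscr G,p)$ and $\mathcal C(\mathscr G',\bar p)=\{\lambda X.XS\mid S\in\mathcal S(\mathscr G,p)\}$, and the two languages are equal. The terms $S$ and $\lambda X.XS$ have the same blocks. Each is obtained by applying a linear term to the other, so they are contained in the same trees. The type $s_*$ contributes only trees and the identity context. ∎

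## 3 Combed Trees

### 3.1 Four Languages

From now on, $\Delta$ consists of $f,d$ of arity 3, $d_0,\sharp,g,a,b,h_0,h_1$ of arity 1, and $e$ of arity 0. A *name* is a tree over $\{h_0,h_1,e\}$. A *tooth* is a tree $g^n(c(z))$, where $n\ge0$ is its *length*, $c\in\{a,b\}$ is its *colour*, and the name $z$ is its *name*. *Combed trees* are defined by
$$T::= f(t,t',T)\ \mid\ \sharp(T)\ \mid\ d_0(z)\ \mid\ d(z,T,T),$$
where $z$ is a name and each of $t,t'$ is a tooth or $e$. The teeth of a combed tree are those that fill the places $t,t'$.

Nodes labelled $f,\sharp,d_0,d$ are *spine nodes*. Those labelled $d_0$ or $d$ are *joints*, and the first subtree of a joint is its name. The *comb* of a joint $u$ is the maximal chain of $f$-nodes and $\sharp$-nodes directly above $u$. The $\sharp$-nodes in this chain are the *ticks* of $u$. A *$u$-tooth* is a tooth whose name is that of $u$ and whose length is the number of ticks of $u$.

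A *skeleton* is a combed tree without $f$ and $\sharp$. Let $\rho$ be the tree homomorphism with
$$\rho(f(t_1,t_2,t_3))=\rho(t_3),\qquad\rho(\sharp(t))=\rho(g(t))=\rho(t)$$
that keeps all other symbols. It maps a combed tree to a skeleton. When applied to joints, the words *parent*, *child*, *root* and *leaf* refer to this skeleton.

**Definition 2.** Let $\Gamma$ be $\{a\}$ or $\{a,b\}$. The following languages consist of the combed trees with colours in $\Gamma$ that satisfy the stated condition.

- $L_\downarrow^\Gamma$: at each $f$-node in the comb of a joint with parent $u$, both $t$ and $t'$ are $u$-teeth. In the comb of the root, both are $e$.
- $L_\uparrow^\Gamma$: at each $f$-node in the comb of a joint with children $v,v'$, the tree $t$ is a $v$-tooth and $t'$ is a $v'$-tooth. In the comb of a leaf, both are $e$.

*Example 1.* Omitting some parentheses after unary symbols, we have
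$$\sharp\, d\bigl(e,\ f(gae,\,gbe,\,d_0h_0e),\ d_0h_1e\bigr)\in L_\downarrow^{\{a,b\}},$$
$$f\bigl(gah_0e,\ bh_1e,\ d(e,\,\sharp d_0h_0e,\,d_0h_1e)\bigr)\in L_\uparrow^{\{a,b\}}.$$

**Lemma 3.**

(i) *$L_\downarrow^\Gamma$ has a context-1-bounded grammar, whose substructure side is polynomial if $\Gamma=\{a\}$.*

(ii) *$L_\uparrow^\Gamma$ has a substructure-1-bounded grammar, whose context side is polynomial if $\Gamma=\{a\}$.*

*Proof.* Vectors are indexed by $\Gamma$. We write $\vec e=(e)_{c\in\Gamma}$, $\Gamma z=(c(z))_{c\in\Gamma}$ and $g\vec x=(g(x_c))_{c\in\Gamma}$. In the rules below, $c,c'\in\Gamma$ and $i\in\{0,1\}$.

The language $L_\downarrow^\Gamma$ is generated by the context-free tree grammar
$$
\begin{aligned}
\mathsf S&\to\mathsf N(\vec e,e),\\
\mathsf N(\vec y,z)&\to\mathsf N(\vec y,h_iz)\mid\mathsf A(\vec y,\Gamma z,z),\\
\mathsf A(\vec y,\vec x,z)&\to f(y_c,y_{c'},\mathsf A(\vec y,\vec x,z))\mid\sharp(\mathsf A(\vec y,g\vec x,z))\mid d_0(z)\mid d(z,\mathsf N(\vec x,e),\mathsf N(\vec x,e)).
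\end{aligned}
$$
The language $L_\uparrow^\Gamma$ is generated by the following grammar on tuples of trees, in which an underscore marks unused components:
$$
\begin{aligned}
\mathsf N(e)&\leftarrow\\
\mathsf N(h_iz)&\leftarrow\mathsf N(z)\\
\mathsf A(d_0(z),\Gamma z,\vec e,\vec e)&\leftarrow\mathsf N(z)\\
\mathsf A(d(z,t,t'),\Gamma z,\vec x,\vec x')&\leftarrow\mathsf N(z),\ \mathsf A(t,\vec x,\_,\_),\ \mathsf A(t',\vec x',\_,\_)\\
\mathsf A(f(y_c,y'_{c'},t),\vec x,\vec y,\vec y')&\leftarrow\mathsf A(t,\vec x,\vec y,\vec y')\\
\mathsf A(\sharp t,g\vec x,\vec y,\vec y')&\leftarrow\mathsf A(t,\vec x,\vec y,\vec y')\\
\mathsf S(t)&\leftarrow\mathsf A(t,\_,\_,\_).
\end{aligned}
$$
We remove deletion from both grammars in the usual way [5, 11]. Each nonterminal is indexed by the set of its arguments that reach the final tree, and the other arguments are dropped.

In the first grammar, give a nonterminal with $j$ arguments the type $o^j\to o$. Since nonterminals are never nested, every context has the form $\lambda X.C(Xt_1\dots t_j)$, with $C$ linear and the $t_i$ closed. So every context is 1-bounded. A substructure has a single block.

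In the second grammar, give $\mathsf S$ the type $o$, and represent the tuples of the other nonterminals by terms $\lambda w.wt_1\dots t_j$. A rule $\mathsf X(\vec s)\leftarrow\mathsf X_1(\vec x_1),\dots,\mathsf X_n(\vec x_n)$ becomes the almost linear term
$$\lambda X_1\dots X_nw.\,X_1(\lambda\vec x_1.\dots X_n(\lambda\vec x_n.\,w\vec s)\dots),$$
with $w$ omitted when $\mathsf X=\mathsf S$. The blocks of a substructure have no variables, so every substructure is 1-bounded. A context other than the identity has the form $\lambda X.X(\lambda\vec x.C)$, and has at most one block.

Now let $\Gamma=\{a\}$. A *row* is a set of addresses $\{pq\mid p\text{ is an }f\text{-node on }\pi\}$, where $\pi$ is a downward path and $q\in\{1,2\}1^*$ is fixed. Consider the block of a substructure of the first grammar, or of a context of the second. A variable of this block occurs at most once outside the teeth. Its other occurrences lie in the teeth of at most two combs. In the part of such a comb that belongs to the block, it occurs either in no left tooth or in all left teeth at the same depth, and likewise on the right. So the occurrences of a variable form at most four rows and one further node. A tree with $m$ nodes has $O(m^3)$ rows, so it contains only polynomially many such blocks. ∎

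### 3.2 Hidden Teeth

A combed tree is *neat* if its joints have distinct names and teeth with the same name have the same length. A member of $L_\downarrow^\Gamma$ or $L_\uparrow^\Gamma$ whose joints have distinct names is neat. A *recolouring* of a combed tree is obtained by choosing the colours of its teeth afresh from $\{a,b\}$.

**Lemma 4.** *Let $T$ be neat.*

(i) *If $NM=T$, then a block of $N$ or $M$ that contains a spine node has exactly one occurrence in $T$.*

(ii) *Let $S=RS_1\dots S_j$ be the substructure at a node of a derivation of $T$, where $R$ is the rule used there. All but at most $\sigma$ of the spine nodes that come from $S$ come from some $S_i$.*

*Proof.* The subtree at a spine node determines the name of the first joint at or below that node, and the distance to that joint. It therefore occurs only once in $T$. Since all copies of a node of a block have the same value, (i) follows. For (ii), let $(Q,S)$ be the cut, and apply (i) to $M=R$ and $N=\lambda X.Q(XS_1\dots S_j)$. ∎

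**Definition 3.** Let $NM=T$, with $T$ neat. We say that $M$ *exposes* a name $z$ if some block of $M$ contains the whole path from an $f$-node to the colour node of one of its teeth, and this tooth is named $z$. We say that $M$ *hides $\ell$ teeth* if, for some name $z$ that $M$ does not expose, at least $\ell$ teeth named $z$ hang from $f$-nodes of a single block of $M$.

For a cut $(Q,S)$, these notions apply to $S$ with $N=Q$, and to $Q$ with $N=\lambda X.XS$.

In the block, each hidden tooth appears as $g^i(x)$ for some variable $x$. Consequently,
$$\text{if a $k$-bounded substructure or context hides $\ell$ teeth, then }\ell\le k\kappa.\tag{1}$$

A term that hides many teeth records their colours in the pattern of its variables. The next lemma places the term in a tree that does not depend on those colours. Some care is needed, since the surrounding term is not allowed to discard anything.

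**Lemma 5.** *Let $NM=T$ be neat, and suppose that $M$ does not expose $z$. Let $n$ be the length of the teeth named $z$, and let $U$ be obtained from $T$ by replacing each of these teeth by $g^n(t_*)$, where $t_*=f(g^n(a(z)),g^n(b(z)),e)$. Then $M$ is contained in $U$, and $|U|\le3|T|$.*

*Proof.* A tooth with $s\ge n+2$ nodes is replaced by a tree with $n+2+2s\le3s$ nodes. This gives the bound on $|U|$.

Let $\iota$ be a new unary constant. Define linear terms $E_\alpha$ of type $\alpha\to\alpha$ by
$$E_o=\lambda x.\iota x,\qquad E_{\alpha\to\beta}=\lambda XY.E_\beta(X(E_\alpha Y)).$$
For $\alpha=\alpha_1\to\dots\to\alpha_j\to o$, we have
$$E_\alpha XY_1\dots Y_j=\iota\bigl(X(E_{\alpha_1}Y_1)\dots(E_{\alpha_j}Y_j)\bigr).$$
Now let $\alpha$ be the type of $M$. By induction on normal forms, $E_\alpha M$ is $M$ with an $\iota$ inserted in three kinds of places: above its body, above the body of each argument of a variable, and above each subterm of type $o$ headed by a variable. In particular, every edge that leaves a block of $M$ downwards receives an $\iota$.

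Obtain $N_1$ from $N$ by replacing $f$ with $\lambda x_1x_2x_3.f(\iota x_1,\iota x_2,x_3)$. Put
$$N_2=\lambda X.N_1(E_\alpha X),\qquad T_2=N_2M.$$
The tree $T_2$ is $T$ with some $\iota$-nodes inserted, all of which come from $N_2$.

Each tooth named $z$ has an $\iota$-node between its $f$-node and its colour node. If the $f$-node comes from $N$, this holds by the definition of $N_1$. If it comes from a block of $M$, then the path leaves the block before it reaches the colour node, because $z$ is not exposed.

Call the lowest $\iota$-node on each such path *special*. An $\iota$-node is special exactly when its subtree has the form $\iota(g^j(c(z')))$, where $c$ is a colour and erasing $\iota$ from $z'$ gives $z$. Whether a node is special therefore depends only on its value, and so do $j$ and $c$.

For $j\le n$, the tree $g^j(c(z))$ is a subtree of $t_*$. So there is a linear tree context $F_{j,c}$ with $F_{j,c}(g^j(c(z)))=g^j(t_*)$. In the blocks of $N_2$, replace each special $\iota$ by the corresponding $F_{j,c}$, and erase every other $\iota$. Applying $N_2^\circ$ to the modified blocks gives an almost linear term $N_3$ over $\Delta$.

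By Lemma 1, $N_3M$ results from making the same replacements in $T_2$. They turn each tooth named $z$ into $g^{n-j}(g^j(t_*))$ and restore the rest of $T$. Thus $N_3M=U$. ∎

**Lemma 6.** *Let $T$ be neat, let $\ell\ge1$, and let $\mathbf M$ be a set of substructures and contexts of a grammar. Suppose that in every recolouring of $T$, some member of $\mathbf M$ hides $\ell$ teeth. Then some tree over $\Delta$ with at most $3|T|$ nodes contains at least*
$$\frac{2^\ell}{\kappa\,2^\kappa\,|T|^2}$$
*members of $\mathbf M$.*

*Proof.* Let $\varphi$ be the largest number of members of $\mathbf M$ contained in such a tree. Let $T$ have $\theta$ teeth, of which $\theta_z$ are named $z$. Consider a recolouring in which a block $B$ of $M\in\mathbf M$ hides $\ell$ teeth named $z$. Once $z$ is given, this recolouring is determined by the following data.

1. The colours of the teeth not named $z$. There are $2^{\theta-\theta_z}$ choices, and they determine the tree $U$ of Lemma 5.
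2. The term $M$. It is contained in $U$, so there are at most $\varphi$ choices.
3. The block $B$ and the address of its unique occurrence. There are at most $\kappa|T|$ choices, and they determine which teeth hang from $B$.
4. For each variable of $B$ that stands for a tree $g^j(c(z))$, the colour $c$. There are at most $2^\kappa$ choices. Each tooth named $z$ that hangs from $B$ appears in $B$ as $g^i(x)$, so its colour is now determined.
5. The colours of the remaining teeth named $z$. There are at most $2^{\theta_z-\ell}$ choices.

There are at most $|T|$ choices of $z$. Hence $2^\theta\le|T|^2\kappa2^\kappa\varphi\,2^{\theta-\ell}$. ∎

## 4 Lower Bounds over All Grammars for a Language

### 4.1 Independence of the Two Sides

Let $L$ be one of the four languages of Definition 2. The *critical side* is the substructure side for $L_\downarrow^\Gamma$ and the context side for $L_\uparrow^\Gamma$. Accordingly, the *critical term* of a cut $(Q,S)$ is $S$ in the first case and $Q$ in the second.

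For later use, we weaken the assumption that $\mathscr G$ generates $L$.

**Definition 4.** A grammar $\mathscr G$ over a signature that includes $\Delta$ *agrees with $L$* if there is a name $z_0$ with the following property. For every tree $T$ over $\Delta$ such that $\rho(T)$ is a skeleton with root named $z_0$, we have $T\in\mathcal O(\mathscr G)$ if and only if $T\in L$.

In particular, $\mathscr G$ agrees with $L$ if the trees over $\Delta$ that it generates are exactly those of $L$.

Fix a grammar $\mathscr G$ that agrees with $L$. Fix also a skeleton $Z$ whose joints form a perfect binary tree in which each leaf has $\kappa+1$ proper ancestors. Give the joints distinct names, with $z_0$ at the root. Let $L_Z=\{T\in L\mid\rho(T)=Z\}$. The members of $L_Z$ are neat and are generated by $\mathscr G$.

**Lemma 7.** *There is a number $\tau$ such that the following holds for every $T\in L_Z$, every cut of a derivation of $T$, and every joint $u$. If one term of the cut exposes the name of $u$, then at most $\tau$ ticks of $u$ come from the other term.*

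*Proof.* The *class* of a cut $(Q,S)$ consists of its abstract type, the containers $Q^\circ$ and $S^\circ$, and the $\rho$-image of the value of each block. Such an image is either a subtree of $Z$, or $c(z)$ for a colour $c$ and the name $z$ of a joint. So the cuts of trees in $L_Z$ fall into finitely many classes. Choose a representative $(Q',S')$ of each class, and let $\tau$ be the largest of the numbers $|Q'S'|$.

Let $(Q,S)$ be a cut of $T$, with representative $(Q',S')$. Suppose that $Q$ exposes the name of $u$. The two cuts have the same abstract type, so $T'=QS'$ belongs to $\mathcal O(\mathscr G)$. It is a tree over $\Delta$.

The trees $QS$, $Q'S'$ and $T'$ arise from the same tree $W$ of Lemma 1. The image $\rho(B(t_1,\dots,t_j))$ depends only on $B$ and the $\rho(t_i)$. By induction on $W$, the value of each block in $T'$ therefore has the $\rho$-image recorded in the class. Hence the value in $T'$ of every node of a block has the same $\rho$-image as in the tree from which the block was taken. In particular $\rho(T')=Z$, and so $T'\in L_Z$.

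A $\sharp$-node is a tick of $u$ exactly when the $\rho$-image of its subtree is the subtree of $Z$ at $u$. By Lemma 4(i), $Q$ therefore contributes the same number $q$ of ticks of $u$ to $T$ and to $T'$. For the same reason, $S'$ contributes the same number $s'\le\tau$ to $Q'S'$ and to $T'$. Let $S$ contribute $s$ ticks of $u$ to $T$.

A block of $Q$ contains a path labelled $f\,g^n\,c$ that leads into a tooth with the name of $u$. It does so in both $T$ and $T'$, because the $\rho$-image at the colour node is unchanged. Both trees belong to $L$ and have distinct names at their joints, so in each of them $u$ has exactly $n$ ticks. Thus $q+s=n=q+s'$, and $s\le\tau$.

If $S$ exposes the name of $u$, argue in the same way with $T'=Q'S$. ∎

Enlarge $\tau$ so that $\tau\ge\kappa$, and put $n=(r+2)\tau+\sigma+1$. For $\ell\ge1$, let $T_\ell\in L_Z$ be the tree in which all colours are $a$ and each comb consists of $n$ ticks, with $\ell$ nodes labelled $f$ between any two consecutive ticks. Since $Z$ and $n$ do not depend on $\ell$, we have $|T_\ell|=O(\ell)$.

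**Lemma 8.** *Let $T\in L$ be a recolouring of $T_\ell$. Every derivation of $T$ has a cut whose critical term hides $\ell$ teeth.*

*Proof.* Suppose that some derivation has no such cut. Then each of its cuts satisfies the following.

(a) If more than $\tau$ ticks of a comb come from the critical term, and this comb carries teeth named $z$, then the critical term exposes $z$.

Indeed, since $\tau\ge\kappa$, two of these ticks lie in one block. The unique occurrence of that block is connected, so it contains at least $\ell$ of the $f$-nodes of the comb. Each of them carries a tooth named $z$. If $z$ were not exposed, $\ell$ teeth would be hidden.

Next, each cut $(Q,S)$ satisfies the following, whenever $u$ is the parent of $v$.

(b) If more than $\tau$ ticks of $v$ come from $S$, then more than $\tau$ ticks of $u$ come from $S$.

For $L_\downarrow^\Gamma$, the comb of $v$ carries $u$-teeth. By (a), $S$ exposes the name of $u$. By Lemma 7, at most $\tau$ ticks of $u$ come from $Q$.

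For $L_\uparrow^\Gamma$, Lemma 7 shows that $Q$ does not expose the name of $v$. The comb of $u$ carries $v$-teeth, so by (a), at most $\tau$ ticks of $u$ come from $Q$.

In both cases, at least $n-\tau>\tau$ ticks of $u$ come from $S$. This proves (b).

Call a derivation node *heavy* if its substructure contributes more than $\tau$ ticks of some leaf joint. The root of the derivation is heavy. Choose a heavy node with no heavy child, let $(Q,S)$ be its cut, and let $v$ be a leaf joint that makes it heavy. By (b), every ancestor of $v$ has a tick that comes from $S$. By Lemma 4(ii), $S$ contributes at most $r\tau+\sigma<n$ ticks of any leaf joint. So every leaf joint has a tick that comes from $Q$.

For each of the $\kappa+1$ proper ancestors $u$ of $v$, choose a downward path of spine nodes as follows. It starts at a tick of $u$ that comes from $S$, turns away from $v$ at the joint $u$, and ends at a tick of a leaf joint that comes from $Q$. These paths are pairwise disjoint. On each of them, the first node that comes from $Q$ is the root of an occurrence of a block of $Q$. By Lemma 4(i), these $\kappa+1$ occurrences belong to different blocks. But $Q$ has at most $\kappa$ blocks. ∎

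**Theorem 1.** *Let $L$ be $L_\downarrow^\Gamma$ or $L_\uparrow^\Gamma$, and let $\mathscr G$ be any almost linear second-order ACG that generates $L$, or merely agrees with $L$. The critical side of $\mathscr G$ is not bounded. If $\Gamma=\{a,b\}$, it is exponential.*

*Proof.* If the critical side were $k$-bounded, Lemma 8 with $\ell=k\kappa+1$ would contradict (1).

Let $\Gamma=\{a,b\}$, so that every recolouring of $T_\ell$ belongs to $L$. Let $\varphi$ be the counting function of the critical side. Lemmas 8 and 6 give
$$\varphi(3|T_\ell|)\ge\frac{2^\ell}{\kappa2^\kappa|T_\ell|^2}\qquad\text{for all }\ell\ge1.$$
Since $\varphi$ is monotone and $|T_\ell|=O(\ell)$, we get $\varphi(m)=2^{\Omega(m)}$. ∎

The trees that witness this bound need not belong to $L$, but this is not essential. Add to $L$ the regular set of all trees $\star(T)$, where $\star$ is a new symbol and $T$ is any tree over $\Delta$. The bounds of Lemma 3 and Theorem 1 hold for the enlarged language, and the exponential count is now attained in positive examples.

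**Definition 5.** A side of a language is *bounded* if it is bounded in some grammar for the language. It is *strictly polynomial* if it is polynomial in some such grammar and bounded in none. It is *inherently exponential* if it is exponential in all of them.

**Theorem 2.** *Assign one of the three properties of Definition 5 to each of the two sides. In each of the nine cases, some language generated by an almost linear second-order ACG has the assigned properties, and a single grammar attains the best behaviour on both sides.*

*Proof.* According to the property assigned to the substructure side, let $L_1$ be $\{e\}$, $L_\downarrow^{\{a\}}$ or $L_\downarrow^{\{a,b\}}$. According to the property assigned to the context side, let $L_2$ be $\{e\}$, $L_\uparrow^{\{a\}}$ or $L_\uparrow^{\{a,b\}}$, written over a disjoint copy of $\Delta$. Take $L_1\cup L_2$. The disjoint union of the grammars from Lemma 3, with the trivial grammar for $\{e\}$, gives the upper bounds. Theorem 1, applied to each copy of $\Delta$, gives the lower bounds. ∎

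The separation persists among learnable languages. Algorithm 1 of [7] learns the context-$k$-bounded grammars with the profile-sensitive $(k,m)$-finite kernel property. Algorithm 2 learns the substructure-$k$-bounded grammars with the profile-sensitive $(k,m)$-finite context property. In both cases the parameters must accommodate the types and rules of the target [7, Theorems 1 and 2].

**Corollary 1.** *Each of the two algorithms, with $m=1$ and suitable other parameters, learns a language that the other algorithm does not learn for any choice of parameters.*

*Proof.* Take the grammars of Lemma 3, after the removal of deletion. For each nonterminal $\mathsf X$, introduce a new constant $\hat{\mathsf X}$ of the same arity.

To the first grammar, add the rules $\mathsf X(\vec x)\to\hat{\mathsf X}(\vec x)$. It remains context-1-bounded, and it now generates its own sentential forms. A term with the profile of one of its contexts has the form $\lambda X.C(X\vec t\,)$, with $C$ linear. If $C(\hat{\mathsf X}(\vec t\,))$ is in the language, then $C(\mathsf X(\vec t\,))$ is a sentential form, so the term accepts every substructure at $\mathsf X$. Thus $\{\lambda\vec x.\hat{\mathsf X}(\vec x)\}$ is a characterizing substructure set.

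To the second grammar, add the rules $\mathsf S(\hat{\mathsf X}(\vec x))\leftarrow\mathsf X(\vec x)$ for $\mathsf X\ne\mathsf S$. It remains substructure-1-bounded. A term with the profile of a substructure at $\mathsf X$ is a tuple $\lambda w.w\vec t$. The context $\lambda X.X(\lambda\vec x.\hat{\mathsf X}(\vec x))$ accepts it exactly when $\mathsf X(\vec t\,)$ is derivable. So this context characterizes $\mathsf X$, and the identity context characterizes $\mathsf S$.

The new rules produce no new tree over $\Delta$. By Theorem 1, the first language has no substructure-bounded grammar, and the second has no context-bounded grammar. But Algorithm 2 conjectures only grammars of the former kind, and Algorithm 1 only grammars of the latter kind. ∎

Whether a given grammar is $k$-bounded on a given side is decidable [7, Sect. 2.3]. An argument in the manner of Greibach [6] shows that the corresponding question about its language is not.

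**Corollary 2.** *No algorithm, given an almost linear second-order ACG, distinguishes the case that its language is regular from the case that both sides of its language are inherently exponential. In particular, it is undecidable whether there is an equivalent grammar that is bounded, or polynomial, on a given side.*

*Proof.* Given a context-free grammar for $V\subseteq\{h_0,h_1\}^*$, let $R_V$ be the set of combed trees whose root joint is named $w(e)$ for some $w\in V$. A linear ACG for $R_V$ is obtained from a regular grammar for the combed trees by generating this name with the given grammar, at type $o\to o$. So we can construct a grammar for the union of $L_\downarrow^{\{a,b\}}\cup R_V$ with a copy of $L_\uparrow^{\{a,b\}}\cup R_V$ over a disjoint signature.

If $V=\{h_0,h_1\}^*$, this language is regular, and a regular tree grammar is 1-bounded on both sides. If $w\notin V$, then every grammar for the language agrees with $L_\downarrow^{\{a,b\}}$ and with the copy of $L_\uparrow^{\{a,b\}}$, with $z_0=w(e)$. By Theorem 1, both sides are then inherently exponential. Universality of context-free languages is undecidable. ∎

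### 4.2 A Trade-Off Between the Two Sides

In Theorem 2, one grammar was best on both sides. Such a grammar need not exist. Let $K$ be the set of trees
$$f(t_1,t_1',f(t_2,t_2',\dots f(t_j,t_j',d_0(e))\dots))\qquad(j\ge0)$$
in which the $t_i$ and $t_i'$ are teeth named $e$, of a common length and of arbitrary colours. These trees are neat.

**Theorem 3.** *The language $K$ has a grammar that is bounded on the context side, and another that is bounded on the substructure side. Every almost linear second-order ACG $\mathscr G$ for $K$ satisfies*
$$\mathrm{sub}_{\mathscr G}(m)+\mathrm{con}_{\mathscr G}(m)=2^{\Omega(m)}.$$

*Proof.* With $\Gamma=\{a,b\}$, the language $K$ is generated by
$$\mathsf S\to\mathsf N(\Gamma e),\qquad\mathsf N(\vec x)\to\mathsf N(g\vec x)\mid\mathsf A(\vec x),\qquad\mathsf A(\vec x)\to f(x_c,x_{c'},\mathsf A(\vec x))\mid d_0(e).$$
As in Lemma 3, this gives a context-1-bounded grammar. It is non-branching, so Lemma 2 gives a grammar that is bounded on the substructure side.

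Now let $\mathscr G$ be any grammar for $K$. For each abstract type $p$ for which it is possible, fix a substructure $S_p\in\mathcal S(\mathscr G,p)$ with a block that contains a path labelled $f\,g^{i_p}\,c$, for some $i_p\ge0$ and some colour $c$. Choose $n$ greater than all the $i_p$. For $\ell\ge1$, let $T\in K$ have teeth of length $n$, arbitrary colours, and $(r+1)\kappa\ell+\sigma$ nodes labelled $f$. Then $|T|=O(\ell)$.

In no cut $(Q,S)$ of a derivation of $T$ do both terms expose the name $e$. Otherwise $S_p$ would be defined for the type $p$ of the cut, and $QS_p\in K$ would have teeth of the two different lengths $n$ and $i_p$.

In a derivation of $T$, choose a lowest node whose substructure $S$ contributes at least $\kappa\ell$ of the $f$-nodes. By Lemma 4(ii), $S$ contributes at most $r\kappa\ell+\sigma$ of them. So the context $Q$ at this node also contributes at least $\kappa\ell$. Each of $Q$ and $S$ thus has a block with at least $\ell$ nodes labelled $f$. One of the two terms does not expose $e$, and so it hides $\ell$ teeth.

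This holds for every choice of colours. Lemma 6, applied to the set of all substructures and contexts of $\mathscr G$, gives the bound. ∎
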